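\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem,url}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lc}{L_k^{\mathrm{clip}}}
\DeclareMathOperator{\clip}{clip}

\title{A Short Convergence Proof for PPO-MPPI\\ via Log-Likelihood Ratios}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
PPO-MPPI is a sampling-based model predictive control method that reuses
rollouts by maximizing a clipped surrogate. Wang, Sharifi, and Fazlyab proved
that, with exact expectations and Gaussian proposals of fixed covariance, it
drives the smallest squared gradient norm of the free energy to zero at rate
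$O(1/K)$. Their proof combines a clipping-error estimate with a Hessian bound
for the unclipped surrogate. In this paper, we replace both by a four-line
inequality. Adding the mean-zero term $r-1$ makes the clipped integrand
nondecreasing in the likelihood ratio $r$, so $r-1$ can be replaced by
$\log r$, which is affine in the sample. The full theorem then follows from
the first two moments of a Gaussian, with a descent constant that has no
dimension factor. One further application of Jensen's inequality removes the
need for an upper bound on the trajectory cost.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Model predictive path integral (MPPI) control \citep{williams2017} improves a
distribution over control sequences by simulating samples and reweighting them
according to their costs. Since simulation is expensive, it is attractive to
take several optimization steps on each batch. The PPO-MPPI method of
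\citet{wang2026ppo} does so using the clipped objective of proximal policy
optimization (PPO) \citep{schulman2017}. Their main result, Theorem~4 of that
paper, shows that each population update lowers the free energy by at least a
fixed multiple of its squared gradient norm.

The obstacle to such a result is the nonsmooth clipping operation. The
existing proof passes through the smooth, unclipped surrogate. It bounds the
gap between the two surrogates by a $\chi^2$ divergence, evaluates that
divergence with the Gaussian moment-generating function, and bounds the result
by a quadratic on a ball. It then computes the Hessian of the unclipped
surrogate, bounds it uniformly, and applies Taylor's theorem. This raises a
question: \textit{Can the descent guarantee be read directly from the clipped
objective, without any smoothness estimate?}

In this paper, we show that it can, because the advantage used by PPO-MPPI is
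never below $-1$. We make two contributions:

\begin{itemize}[leftmargin=*]
\item \textbf{A short proof of convergence.}
We bound the clipped surrogate from below using only $r-1\geq\log r$ and the
arithmetic--geometric mean inequality (Lemma~\ref{lem:log}). Evaluating this
bound at one point gives the convergence theorem under its original hypotheses
(Theorem~\ref{thm:main}). No Hessian, Taylor expansion, or $\chi^2$ divergence
is needed.

\item \textbf{A stronger guarantee from the same argument.}
The proof extends to costs that are only bounded below
(Corollary~\ref{cor:unbounded}). For bounded costs, the extension also
improves the dependence of the rate on the cost range from exponential to
polynomial.
\end{itemize}

\subsection{Related Work}

MPPI has been analyzed as preconditioned gradient descent on the free energy
\citep{fazlyab2026} and as an expectation--maximization (EM) algorithm
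\citep{wang2026em}. These analyses concern updates without clipping. Closest
to our work is \citet{wang2026ppo}, which contains the only earlier proof of
the PPO-MPPI theorem known to us. We keep the outline of that proof: compare
the maximizer with a short gradient step, convert surrogate gain into
free-energy descent, and sum over iterations. The idea of paying for clipping
with a squared term also appears there. Our contribution is a simpler way to
bound the surrogate gain, which is where the work in that proof lies.

The inequality $r-1\geq\log r$ is a standard tool in EM-based policy search
\citep{dayan1997}. \citet{leroux2016} uses it to construct concave lower
bounds on importance-weighted returns, and discusses the reward shift that
makes it applicable to signed rewards. We borrow both devices and observe that
they still work inside the PPO minimum, which we write in the simplified form
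of \citet{achiam2018}. A clipped log-likelihood objective was proposed as an
alternative to PPO by \citet{markowitz2023}. Convergence of clipped policy
optimization has also been studied in reinforcement learning
\citep{jin2024,huang2024,doering2026}, for other objectives and update rules.
Our proofs do not rely on any result from these papers.

\section{Background and Problem Formulation}
\label{sec:problem}

We follow the formulation of \citet{wang2026ppo}. Control sequences
$u\in\R^d$ are drawn from $\pi_\theta=\mathcal N(\theta,\Sigma)$, where
$\Sigma\succ0$ is fixed. The trajectory cost $J:\R^d\to[J_{\min},\infty]$,
with $J_{\min}\in\R$, is measurable, does not depend on $\theta$, and is
finite on a set of positive Lebesgue measure. At temperature $\tau>0$, the
partition function and the free energy are
\begin{equation}
    Z(\theta)=\E_{\pi_\theta}\big[e^{-J(u)/\tau}\big]>0,
    \qquad
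    V(\theta)=-\tau\log Z(\theta)\geq J_{\min}.
\end{equation}
We write $\|v\|_P^2=v^\top Pv$ for $P\succ0$. Given the current iterate
$\theta_k$, let $\E$ denote expectation over $u\sim\pi_{\theta_k}$. The
normalized weight, the advantage, and the likelihood ratio are the following
functions of $u$:
\begin{equation}
    w=\frac{e^{-J/\tau}}{Z(\theta_k)},
    \qquad A=w-1,
    \qquad r_\theta=\frac{\pi_\theta}{\pi_{\theta_k}}.
\end{equation}
Thus $w$ is bounded and nonnegative, $\E[w]=\E[r_\theta]=1$, and $\E[A]=0$.
For a fixed $\epsilon\in(0,1)$, PPO-MPPI maximizes
\begin{equation}
    \Lc(\theta)
    =\E\big[\min\{r_\theta A,\ \clip(r_\theta)A\}\big],
    \label{eq:surrogate}
\end{equation}
where $\clip$ is the projection onto $[1-\epsilon,1+\epsilon]$. A gain in this
surrogate increases the partition function, since
\begin{equation}
    \frac{Z(\theta)}{Z(\theta_k)}
    =\E[r_\theta w]
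    =1+\E[r_\theta A]
    \geq 1+\Lc(\theta).
    \label{eq:transfer}
\end{equation}

\subsection{Gaussian Likelihood Ratios and the Gradient}

Let $z=\Sigma^{-1/2}(u-\theta_k)$, which is standard normal under
$\pi_{\theta_k}$. For $\theta=\theta_k+\Sigma^{1/2}h$, dividing the two
densities gives
\begin{equation}
    \log r_\theta=h^\top z-\tfrac12\|h\|^2.
    \label{eq:logratio}
\end{equation}
Differentiating $Z(\theta)/Z(\theta_k)=\E[r_\theta w]$ at $h=0$ yields the
usual gradient formula
\begin{equation}
    q:=\E[wz]=-\frac1\tau\Sigma^{1/2}\nabla V(\theta_k).
    \label{eq:gradient}
\end{equation}
We may differentiate under the expectation because $w$ is bounded and, for
$\|h\|\leq1$, the norm of $\nabla_h r_\theta$ is at most the integrable
function $(1+\|z\|)e^{\|z\|}$.

\section{Convergence of PPO-MPPI via Log-Likelihood Ratios}
\label{sec:method}

In this section, we first bound the clipped surrogate in terms of
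$\log r_\theta$. We then deduce the convergence theorem and extend it to
unbounded costs. Complete proofs are given in Section~\ref{sec:app}.

\subsection{A Logarithmic Lower Bound for the Clipped Surrogate}

As a function of $r_\theta$, the integrand in \eqref{eq:surrogate} is
continuous and piecewise linear, with slopes $A$ and $0$. Adding $r_\theta-1$
leaves its expectation unchanged and turns these slopes into $w$ and $1$, both
of which are nonnegative. We may therefore replace $r_\theta$ by the smaller
quantity $1+\log r_\theta$, whatever the sign of the advantage. This leads to
the following bound.

\begin{lemma}[Logarithmic lower bound]
\label{lem:log}
For every $\theta\in\R^d$,
\begin{equation}
    \Lc(\theta)\geq
    \E[w\log r_\theta]
    -\frac1{4\epsilon}\E\big[|A|(\log r_\theta)^2\big].
    \label{eq:log}
\end{equation}
\end{lemma}

Lemma~\ref{lem:log} says that the clipped surrogate dominates the EM surrogate
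of MPPI, up to a penalty that is quadratic in the log-ratio. By
\eqref{eq:logratio}, the first term equals $q^\top h-\frac12\|h\|^2$ exactly,
so there is no remainder to estimate.

\subsection{Convergence Analysis}

We now state Theorem~4 of \citet{wang2026ppo}, with an explicit value for its
descent constant.

\begin{assumption}
\label{ass:bounded}
There is a finite $J_{\max}$ with $J_{\min}\leq J(u)\leq J_{\max}$ for all
$u\in\R^d$.
\end{assumption}

Under this assumption, set $\kappa=e^{(J_{\max}-J_{\min})/\tau}\geq1$. Since
$Z(\theta_k)\geq e^{-J_{\max}/\tau}$, we have $0\leq w\leq\kappa$ and
$|A|\leq\kappa$ at every iteration.

\begin{theorem}[Convergence of population PPO-MPPI]
\label{thm:main}
Let Assumption~\ref{ass:bounded} hold and fix $a>0$. For each $k\geq0$,
suppose that $\Lc$ attains its maximum over a set
$\Theta_k\supseteq\{\theta:\|\theta-\theta_k\|_{\Sigma^{-1}}\leq a\}$ at
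$\theta_{k+1}$. Then, with $c=\min\{a,\epsilon\}/(8\tau\kappa)$,
\begin{equation}
    V(\theta_{k+1})\leq V(\theta_k)-c\|\nabla V(\theta_k)\|_\Sigma^2
    \qquad\text{for all }k\geq0.
    \label{eq:descent}
\end{equation}
Moreover, $V(\theta_k)$ converges, $\|\nabla V(\theta_k)\|\to0$, and
\begin{equation}
    \min_{0\leq k<K}\|\nabla V(\theta_k)\|_\Sigma^2
    \leq\frac{V(\theta_0)-J_{\min}}{cK}
    \qquad\text{for all }K\geq1.
    \label{eq:rate}
\end{equation}
\end{theorem}

Theorem~\ref{thm:main} follows by taking $h$ to be a small multiple of $q$ in
Lemma~\ref{lem:log}. Only the component of $z$ along $q$ enters the
calculation, which explains why $d$ is absent from $c$.

\begin{remark}[Inexact updates]
\label{rem:inexact}
The proof also covers the inexact updates of
\citet[Remark~5]{wang2026ppo}. Suppose only that
$\Lc(\theta_{k+1})\geq\beta\tau^{-2}\|\nabla V(\theta_k)\|_\Sigma^2$ for a
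fixed $\beta>0$. Then \eqref{eq:finish} below applies with
$\min\{\beta,1/\kappa\}$ in place of $t/2$, and all conclusions hold with
$c=\min\{\beta,1/\kappa\}/(2\tau)$.
\end{remark}

\subsection{Extension to Unbounded Costs}

Assumption~\ref{ass:bounded} excludes quadratic penalties on unconstrained
controls, as well as infinite penalties on infeasible rollouts. However, our
proof uses it only to bound two moments, and these can be controlled by the
initial free energy instead.

\begin{corollary}[Costs bounded below]
\label{cor:unbounded}
Theorem~\ref{thm:main} remains true without Assumption~\ref{ass:bounded} if
its constant is replaced by
\begin{equation}
    c=\frac{\min\{a,\epsilon\}}{16\tau+32\big(V(\theta_0)-J_{\min}\big)}.
    \label{eq:better}
\end{equation}
\end{corollary}

Corollary~\ref{cor:unbounded} is informative for bounded costs too. The
constant produced by the original proof is at most
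$e^{-2(J_{\max}-J_{\min})/\tau}/(2\tau(d+1))$, which is exponentially small at
low temperature for any nonconstant cost. In contrast, since
$V(\theta_0)\leq J_{\max}$, the constant \eqref{eq:better} stays bounded away
from zero as $\tau\to0$.

\section{Conclusion}

This paper gave a short proof that population PPO-MPPI converges to
first-order stationarity. A mean-zero correction makes the clipped integrand
monotone, after which one elementary inequality does the work of the
clipping-error and smoothness estimates. The same argument handles unbounded
costs. Like the original theorem, our results concern exact expectations
within a single planning problem, and do not address sampling error or
closed-loop behavior.

\section{Appendix}
\label{sec:app}

\subsection{Proof of Lemma~\ref{lem:log}}

\begin{proof}
Write $r=r_\theta$ and $s=\log r$. The integrand in \eqref{eq:surrogate} is
$A\min\{r,1+\epsilon\}$ if $A\geq0$ and $A\max\{r,1-\epsilon\}$ if $A<0$. In
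both cases it equals $A+\min\{A(r-1),\epsilon|A|\}$. Hence
\begin{align*}
    \Lc(\theta)
    &=\E\big[\min\{A(r-1),\ \epsilon|A|\}\big]
    &&\text{as }\E[A]=0\\
    &=\E\big[\min\{w(r-1),\ r-1+\epsilon|A|\}\big]
    &&\text{as }\E[r-1]=0\\
    &\geq\E\big[\min\{ws,\ s+\epsilon|A|\}\big]
    &&\text{as }r-1\geq s\text{ and }w\geq0\\
    &\geq\E\big[ws-|A|s^2/(4\epsilon)\big].
\end{align*}
The last step uses $ws-s=As\leq|A|\big(\epsilon+s^2/(4\epsilon)\big)$, which
follows from the arithmetic--geometric mean inequality.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Fix $k$ and set
\[
    t=\frac{\min\{a,\epsilon\}}{2\kappa},\qquad
    h=tq,\qquad
    \bar\theta=\theta_k+\Sigma^{1/2}h,\qquad
    s=\log r_{\bar\theta}=h^\top z-\tfrac12\|h\|^2.
\]
By Cauchy--Schwarz,
$\|q\|^4=(\E[w\,q^\top z])^2\leq\E[w^2]\|q\|^2$. Since
$\E[w^2]\leq\kappa\E[w]=\kappa$, this gives
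\begin{equation}
    \|q\|^2\leq\kappa.
    \label{eq:first}
\end{equation}
Thus $\|h\|\leq t\sqrt\kappa\leq\min\{a,1\}$, and in particular
$\bar\theta\in\Theta_k$. As $|A|\leq\kappa$ and
$\E[s^2]=\|h\|^2+\frac14\|h\|^4$, we also have
\begin{equation}
    \E\big[|A|s^2\big]\leq2\kappa\|h\|^2.
    \label{eq:second}
\end{equation}
Maximality of $\theta_{k+1}$ and Lemma~\ref{lem:log} now yield
\[
    \Lc(\theta_{k+1})
    \geq\Lc(\bar\theta)
    \geq q^\top h-\frac12\|h\|^2-\frac{\kappa}{2\epsilon}\|h\|^2
    \geq\Big(t-\frac{\kappa t^2}{\epsilon}\Big)\|q\|^2
    \geq\frac t2\|q\|^2.
\]
The last quantity lies in $[0,1]$ by \eqref{eq:first}, and $\log(1+x)\geq x/2$
on that interval. Therefore \eqref{eq:transfer} and \eqref{eq:gradient} give
\begin{equation}
    V(\theta_k)-V(\theta_{k+1})
    \geq\tau\log\Big(1+\frac t2\|q\|^2\Big)
    \geq\frac{\tau t}{4}\|q\|^2
    =\frac{t}{4\tau}\|\nabla V(\theta_k)\|_\Sigma^2,
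    \label{eq:finish}
\end{equation}
which is \eqref{eq:descent}. The sequence $V(\theta_k)\geq J_{\min}$ is thus
nonincreasing, so it converges, and telescoping gives
$c\sum_{k\geq0}\|\nabla V(\theta_k)\|_\Sigma^2\leq V(\theta_0)-J_{\min}$. This
implies \eqref{eq:rate} and, because $\Sigma\succ0$, also
$\|\nabla V(\theta_k)\|\to0$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:unbounded}}

\begin{proof}
The preceding proof uses Assumption~\ref{ass:bounded} only to obtain
\eqref{eq:first} and \eqref{eq:second}, and works for any $\kappa\geq1$ for
which they hold. Let $\Delta=(V(\theta_0)-J_{\min})/\tau$ and now take
$\kappa=2+4\Delta$, with $t$, $h$, and $s$ defined from it as before. Then
$t/(4\tau)$ is the constant \eqref{eq:better}. By induction on $k$, it
suffices to verify the two bounds when $V(\theta_k)\leq V(\theta_0)$.

In that case $w=e^{(V(\theta_k)-J)/\tau}\leq e^\Delta$. For a unit vector $v$,
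the standard normal variable $\xi=v^\top z$ satisfies
$\E[e^{\xi^2/4}]=\sqrt2$. Two applications of Jensen's inequality under the
probability density $w\pi_{\theta_k}$ give the standard estimate
\[
    (v^\top q)^2\leq\E[w\xi^2]
    \leq4\log\E\big[we^{\xi^2/4}\big]
    \leq4\Delta+2\log2\leq\kappa,
\]
which proves \eqref{eq:first}. Next, put $b=\frac12\|h\|^2$. Since $h=tq$ with
$0<t\leq1$, we have $0\leq b\leq q^\top h$. Using $|A|\leq1+w$, expanding
$s^2=(h^\top z-b)^2$, and applying the bound on $\E[w\xi^2]$, we obtain
\[
    \E\big[|A|s^2\big]
    \leq\E\big[(1+w)(h^\top z)^2\big]-2b\,(q^\top h-b)
    \leq(1+\kappa)\|h\|^2
    \leq2\kappa\|h\|^2.
\]
This is \eqref{eq:second}.
\end{proof}

\end{document}
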